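# Mesh independent block Cimmino methods for elliptic problems on Cartesian grids

Claude

*Autonomous unpublished manuscript*

**Abstract**

The block Cimmino matrix $HA$ is unaffected by a scaling of the equations, but it depends on the inner product in which the rows are projected. We study what can be gained by changing this inner product with a sparse weight. The matrices considered are stable $(2d+1)$-point discretizations of the Dirichlet Laplacian plus lower order terms, on a grid of $l^d$ nodes, $d\ge2$. They may be nonsymmetric and indefinite. For a partitioning into boxes with at most $\nu$ cuts per direction, we construct an explicit sparse weight for which the condition number is $O(\nu^2)$, independently of $l$. For $p$ equal cubes, one more block of $(d+1)p$ rows makes it $O(1)$. The block subproblems are solved exactly, and the constants depend on $d$, on the size of the lower order terms and on the stability constant. Partitioning and scaling alone cannot give such bounds. For the Laplacian, every partitioning into $p\ge2$ blocks of equal size has condition number at least $c\,p^{1/d}l^3$, and at least $c\,p^{2/d}l^2$ after any block diagonal change of unknowns. Cubes attain both orders.

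*Key words:* Row-projection method, block Cimmino, mesh independence, column scaling, Inexact Quasi-Newton method.

## 1 Introduction

Let
$$As=b \tag{1}$$
be a sparse nonsingular system of order $n$, such as the linearization of a discretized nonlinear elliptic equation. Split the rows of $A$ into blocks $A_1,\dots,A_p$. The block Cimmino method applies the Conjugate Gradient (CG) method to $HAs=Hb$, where $H=[A_1^+,\dots,A_p^+]$. Bergamaschi, Moret and Zilli [2] use it as the inner solver of Inexact Newton and Quasi-Newton methods. Their experiments show the price of splitting the rows. For a nonlinear Poisson problem on a $64\times64$ grid, one block needs one CG iteration, two blocks need 89, and 32 blocks need 525.

The projections in [2] are Euclidean. Given a symmetric positive definite *weight* $W$, let $G=AWA^T$, let $D$ be the block diagonal matrix with blocks $A_iWA_i^T$, and set
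$$H_W=WA^TD^{-1}. \tag{2}$$
Then $H_I=H$, and $H_W$ gives the Cimmino method in the unknowns $W^{-1/2}s$. The subproblems remain sparse if $W$ is sparse. We ask whether a sparse weight can remove the dependence of the iteration count on the mesh size. For the problems described in the abstract, the answer is yes.

The matrix $H_WA$ is similar to $D^{-1}G$. Its extreme eigenvalues are therefore the extrema of
$$\frac{\|A^Ty\|_W^2}{\sum_{i=1}^p\|A^Ty_i\|_W^2},\qquad \|f\|_W^2=f^TWf, \tag{3}$$
where $y_i$ is $y$ with the entries outside block $i$ set to zero. The largest eigenvalue is at least 1. We write $\kappa$ for the ratio of the extreme eigenvalues. CG reduces the error by a factor $\varepsilon$ in the energy norm $(s^TW^{-1}H_WAs)^{1/2}$ within $\lceil\frac12\sqrt\kappa\,\ln(2/\varepsilon)\rceil$ iterations.

The closest earlier work is that of Arioli, Duff, Noailles and Ruiz [1], who proposed scalings to improve the spectrum of the Cimmino matrix. Later work optimizes the partitioning [13], or makes the blocks orthogonal by adding columns, at the cost of an additional interface system [8]. We know of no mesh independent bound for block Cimmino with disjoint blocks and a sparse weight. The cubic growth that we find for $W=I$ is the analogue of the one known for Schwarz methods with small overlap on fourth order problems [5].

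Among domain decomposition methods, local transmission conditions give rates that deteriorate with the mesh [10], and uniform rates have been obtained with nonlocal operators [7]. The standard substructuring bounds contain logarithms [14]. The classical uniform bounds for indefinite problems use overlap and a sufficiently fine coarse grid [6]. The method below needs none of these, but it is confined to Cartesian grids and its subproblems are of least squares type.

Two ideas behind the weight are classical. Jumps across interfaces are measured as in least squares element methods [9]. Square integrable Neumann data are paired with Dirichlet data having one square integrable derivative, as in the theory of layer potentials [15].

## 2 The weighted Cimmino method

Let $\Omega=\{1,\dots,l\}^d$ be the set of *nodes*, with $d\ge2$ and $n=l^d$. A *$k$-edge* joins $x$ to $x+e_k$, where $0\le x_k\le l$ and the other coordinates lie in $\{1,\dots,l\}$. A *$jk$-face* is a unit square in directions $j,k$ with lowest vertex $x$, where $0\le x_j,x_k\le l$ and the other coordinates lie in $\{1,\dots,l\}$. In both cases $x$ is called the index. Arrays are extended by zero, $\partial_k$ is the forward difference, and $\|\cdot\|$ is the Euclidean norm. Set
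$$(\nabla y)_k=\partial_ky,\qquad (\operatorname{curl}v)_{jk}=\partial_jv_k-\partial_kv_j\quad(j<k),\qquad L=\nabla^T\nabla .$$
Thus $\operatorname{curl}\nabla=0$, and $L$ is the usual Dirichlet Laplacian with diagonal entries $2d$.

In each direction $k$ choose a set of *cuts* $t\in\{1,\dots,l-1\}$, any two differing by at least 2. The cut $t$ separates $x_k\le t$ from $x_k\ge t+1$. The resulting boxes $\Omega_1,\dots,\Omega_p$ define the row blocks. Let $\nu\ge1$ be the largest number of cuts in one direction. The strips of [2] have $\nu=p-1$, and equal cubes have $\nu=p^{1/d}-1$.

An edge is *cut* if it joins two different boxes. Let $\Gamma$ be the set of endpoints of cut edges. Write $\nabla=\nabla_0+\nabla_1$, where $\nabla_1$ retains the cut edges and $\nabla_0$ the others. The cut edges link the nodes of $\Gamma$ into *clusters*, which are hypercubes with at most $2^d$ nodes.

Let $\Pi$ replace a function by its mean on each cluster, leaving it unchanged outside $\Gamma$. Let $Q=(\nabla_1^T)^+$. Both act cluster by cluster, and
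$$f=\Pi f+\nabla_1^TQf,\qquad \Pi\nabla_1^T=0,\qquad Q\nabla_1^T\nabla_1=\nabla_1,\qquad\|Q\|\le1. \tag{4}$$
The last bound holds because the nonzero eigenvalues of a hypercube Laplacian are at least 2. With $\omega=l/\nu$, the weight is defined by
$$f^TWf=\omega\|f\|_{\Omega\setminus\Gamma}^2+\|\Pi f\|_\Gamma^2+\|\operatorname{curl}Qf\|^2+l^{-2}\|Qf\|^2. \tag{5}$$
Subscripts denoting sets indicate restriction. By (4), $W$ is positive definite. It equals $\omega I$ outside $\Gamma$, couples only nodes within distance 3 in the maximum norm, and does not depend on $A$.

For strips in the plane, let $f^-$ and $f^+$ be the values of $f$ on the two grid lines next to a cut. These lines contribute
$$\tfrac12\|f^++f^-\|^2+\tfrac14(f^+-f^-)^T(T+l^{-2}I)(f^+-f^-),\qquad T=\operatorname{tridiag}(-1,2,-1).$$
Truncating a smooth function at a cut creates a large double layer in its Laplacian. The Euclidean norm charges for its full size, whereas (5) charges essentially for its tangential derivative.

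For equal cubes we also consider a two-level version. Let the columns of $Z$ be a basis of the functions that are affine on each cube, and add the row block $Z^TA$.

**ALGORITHM: WEIGHTED CIMMINO**

- Assemble $W$ from (5), and factor the matrices $A_iWA_i^T$ in parallel.
- Set $M=D^{-1}$ (one level), or $M=D^{-1}+Z(Z^TGZ)^{-1}Z^T$ (two levels).
- Solve $MGy=Mb$ by CG in the inner product $y^TGy'$, starting from zero.
- Return $s=WA^Ty$.

The one-level version is CG for $H_WAs=H_Wb$. In the two-level version we write $\widehat H_W=WA^TM$. Neither version uses $W^{-1}$ or $W^{1/2}$.

## 3 Convergence results

**Assumptions 3.1.** *The matrix $A$ is nonsingular, $\|A^{-1}\|\le\beta l^2$, and*
$$A^T=L+E,\qquad E=l^{-1}E_1\nabla+l^{-2}E_0 .$$
*Here $E_0$ is diagonal, $E_1$ couples each node only with its $2d$ edges, and the entries of both are bounded in modulus by $\alpha$.*

Centered and upwind discretizations of $-\Delta u+a\cdot\nabla u+a_0u$ have this form after multiplication by the squared mesh size, when $a$ is Lipschitz and $a_0$ is bounded. The bound on $A^{-1}$ is ordinary discrete $L^2$ stability. No definiteness is assumed.

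**Theorem 3.1.** *Let Assumptions 3.1 hold and let $W$ be given by (5). There is a constant $C=C(d,\alpha,\beta)$ with the following properties.*

*(i) For every box partitioning of Section 2, $\kappa(H_WA)\le C\nu^2$.*

*(ii) For equal cubes of side $m\ge2$, $\kappa(\widehat H_WA)\le C$.*

The one-level method thus needs $O(\nu\ln(2/\varepsilon))$ iterations in the energy norm, whatever the mesh. Since (4) and (5) give $\kappa(W)\le Cl^3$, it needs $O(\nu\ln(l/\varepsilon))$ iterations in the Euclidean norm. The factor $\nu$ cannot be avoided by any local weight.

**Proposition 3.2.** *Let $A=L$, and let the boxes have equal width $m=l/(\nu+1)\ge2$ in the first direction. There are a right hand side $b$ and a number $c(d)>0$ with the following property. For every weight that couples no nodes at distance greater than $2m$, the one-level iterates started from zero satisfy $\|s-s_k\|\ge c(d)\|s\|$ for all $k\le(\nu+1)/8$.*

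The proofs are given in Appendix A.

## 4 Computational aspects

The local matrices $A_iWA_i^T$ have the same order as $A_iA_i^T$ and a bounded number of nonzeros per row. Each iteration solves a fixed number of systems with them and uses a fixed number of sparse products. The two-level version also solves a system of order $(d+1)p$.

Applying the Quasi-Newton algorithm of [2] to $\xi\mapsto F(W^{1/2}\xi)$ replaces $H$ by $H_W$. Its forcing term $\varepsilon_k$ is exactly the relative CG error in the energy norm. If the initial Jacobian satisfies Assumptions 3.1, each outer step therefore needs $O(\nu\ln(2/\varepsilon_k))$ inner iterations. The Jacobians of the Poisson and Bratu problems of [2] have the required form at bounded states. Stability is automatic for the first. For the second it is a hypothesis, and $\beta$ deteriorates near the turning point.

We report no numerical experiments. The bounds assume exact arithmetic and exact local solves, so they do not count LSQR iterations inside the blocks. The constant $C$ may be large for convection dominated problems. We make no claim about the dependence on $l$ of the outer convergence radius.

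## 5 Other partitionings and diagonal scalings

The weight (5) couples unknowns that belong to different processors. We now show that this is necessary. In this section the blocks are arbitrary sets of indices, used for both rows and columns. Block diagonal weights then describe all changes of unknowns that each processor can make on its own.

**Theorem 5.1.** *Let $A$ be a nonsingular M-matrix with block diagonal part $A_D$, and let $\rho<1$ be the spectral radius of $I-A_D^{-1}A$. Then*
$$\frac1{(1-\rho)^2}\le\inf_{W\ \mathrm{block\ diagonal}}\kappa(H_WA)\le\inf_{W\ \mathrm{diagonal}}\kappa(H_WA)\le\frac{(1+\rho^2)(1+\rho)^2}{(1-\rho)^2}.$$

Up to a factor 8, the best scaling is thus diagonal and is determined by the block Jacobi iteration.

**Theorem 5.2.** *(i) Let $A=L$, and suppose that every block has at most $n/\theta$ rows, where $\theta\ge2$. Then, with $c=c(d)>0$,*
$$\kappa(HA)\ge c\,\theta^{1/d}l^3,\qquad \kappa(H_WA)\ge c\,\theta^{2/d}l^2\quad\text{for every block diagonal }W .$$

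*(ii) Let Assumptions 3.1 hold, and take a box partitioning of Section 2. Let $W_0$ be diagonal, with entries 1 on $\Gamma$ and $\omega$ elsewhere. Then, with $C=C(d,\alpha,\beta)$,*
$$\kappa(HA)\le C\nu l^3,\qquad \kappa(H_{W_0}A)\le C\nu^2l^2 .$$

The proofs are in Appendix B. Table 1 collects the results.

**Table 1.** Condition numbers for the Laplacian with $p$ equal cubes.

| Weight | Condition number | Optimal in order among |
|---|---|---|
| $I$ | $\Theta(p^{1/d}l^3)$ | all partitionings into $p$ equal blocks |
| $W_0$ | $\Theta(p^{2/d}l^2)$ | all such partitionings and all block diagonal weights |
| (5) | $O(p^{2/d})$ | see Proposition 3.2 |
| (5), two levels | $O(1)$ | all methods |

## 6 Conclusions and future topics

For the discrete Laplacian, no balanced partitioning and no scaling local to the processors makes the Cimmino condition number independent of the mesh. A sparse coupling across the cuts does so, and the same weight works for all stable lower order perturbations. With equal cubes, one additional block also removes the dependence on the number of processors.

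The proof uses the tensor structure of the grid in Lemma A.1. Unstructured meshes, general principal parts and inexact local solves remain to be studied.

## A Proofs of Theorem 3.1 and Proposition 3.2

Constants $C$ depend only on $d,\alpha,\beta$. Call a node, edge or face *near* if it has a vertex in $\Gamma$, and *far* otherwise. For arrays on nodes, edges or faces, define the mutually dual norms
$$\|v\|_\pm^2=\|v\|_{\rm near}^2+\omega^{\pm1}\|v\|_{\rm far}^2 .$$
By (4) and (5),
$$\|f\|_W\le C\|f\|_+ . \tag{A.1}$$

A *slice* is the set of nodes, of $k$-edges or of $jk$-faces on which one coordinate of the index has a given value. Let $\|v\|_*$ be the largest norm of $v$ on a slice. Let $\|v\|_\#$ be the minimum of $\sum_r\|v^{(r)}\|$ over all decompositions of $v$ into arrays $v^{(r)}$, each supported in one slice.

In each component, the near elements are covered by $3d\nu$ slices and all elements by $l+1$ slices. Hence
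$$\|v\|_-\le C\sqrt\nu\,\|v\|_*,\qquad \|v\|_\#\le C\sqrt\nu\,\|v\|_+ . \tag{A.2}$$

**Lemma A.1.** *Every edge array $v$ satisfies*
$$\|v\|_*\le C\big(\|\nabla^Tv\|_\#+\|\operatorname{curl}v\|_\#\big),\qquad \|L^{-1}\nabla^Tv\|_*\le C\|v\|_\# .$$

**Proof of Lemma A.1.** Let $\partial:\mathbb R^l\to\mathbb R^{l+1}$ be the one-dimensional difference with zero boundary values. The discrete sine and cosine bases $(\varphi_a)_{a=1}^l$ and $(\psi_a)_{a=0}^l$ are orthonormal, and their entries are bounded by $\sqrt{2/(l+1)}$. They satisfy $\partial\varphi_a=\sigma_a\psi_a$ and $\partial^T\psi_0=0$, where
$$\sigma_a=2\sin\frac{\pi a}{2(l+1)}\ge\frac{2a}{l+1}.$$

The matrix $\Delta=\nabla\nabla^T+\operatorname{curl}^T\operatorname{curl}$ acts on the $k$th component as
$$\Delta_k=\partial_k\partial_k^T+\sum_{j\ne k}\partial_j^T\partial_j .$$
This is positive definite because $d\ge2$. Since
$$v=\Delta^{-1}\big(\nabla\nabla^Tv+\operatorname{curl}^T\operatorname{curl}v\big),$$
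it suffices to bound the operators $\Delta_k^{-1}\partial_k$, $\Delta_k^{-1}\partial_j^T$ ($j\ne k$) and $L^{-1}\partial_k^T$ from any one slice to any other.

Take one of these operators, and let $j$ now denote the direction of its difference. In the product sine and cosine bases it preserves the multi-index $a$. Its multiplier is
$$\tau_a=\frac{\sigma_{a_j}}{\sum_i\sigma_{a_i}^2},$$
understood as zero if $a_j=0$. Let the source slice be normal to direction $k$ and the target slice normal to direction $k'$. There are three cases.

*Case $k\ne k'$.* Fix the indices $a_i$ with $i\ne k,k'$. What remains is a matrix indexed by $a_k$ and $a_{k'}$, whose entries are bounded in modulus by
$$\frac{2\tau_a}{l+1}\le\frac1{|a|}\le\frac3{a_k+a_{k'}+1}.$$
Hilbert's inequality [11] states that the matrix $(1/(r+r'+1))_{r,r'\ge0}$ has norm at most $\pi$. The required norm is thus at most $3\pi$.

*Case $k=k'\ne j$.* The operator between the slices is diagonal in the tangential indices. Its nonzero entries have $a_j\ge1$ and are bounded by
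$$\frac2{l+1}\sum_{a_k\ge0}\frac{\sigma_{a_j}}{\sigma_{a_j}^2+\sigma_{a_k}^2}\le1+\int_0^\infty\frac{\sigma_{a_j}\,dt}{\sigma_{a_j}^2+t^2}=1+\frac\pi2 .$$

*Case $k=k'=j$.* The operator is again diagonal. Each of its entries is an entry of $\partial(\partial^T\partial+tI)^{-1}$ for some $t\ge0$. Let $z=(\partial^T\partial+tI)^{-1}e_r$, which is nonnegative. Summing its equations gives $t\|z\|_1\le1$, so $\|\partial^T\partial z\|_1\le2$. The sequence $\partial z$ therefore has total variation at most 2. Its sum is zero, so its entries are bounded by 2. □

**Lemma A.2.** *Put $|f|=\|\nabla L^{-1}f\|$. Then*
$$\|y\|_-^2\le C\nu l\|\nabla y\|^2,\qquad |f|\le l\|f\|,\qquad |f|^2\le C\nu l\|f\|_+^2, \tag{A.3}$$
$$\|Ey\|\le Cl^{-1}\|\nabla y\|,\qquad \|\nabla A^{-T}f\|\le C|f| . \tag{A.4}$$

**Proof of Lemma A.2.** Summation along grid lines gives $\|y\|_*^2\le l\|\nabla y\|^2$, and hence $\|y\|\le l\|\nabla y\|$. With (A.2), this proves the first inequalities in (A.3) and (A.4). The rest of (A.3) follows by duality, since $|f|=\max_y f^Ty/\|\nabla y\|$.

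Let $y=A^{-T}f$. The identity
$$A^{-T}=L^{-1}-A^{-T}EL^{-1} \tag{A.5}$$
and the stability assumption give $\|y\|\le Cl|f|$. Therefore
$$\|\nabla y\|^2=y^Tf-y^TEy\le C|f|\,\|\nabla y\|. \qquad □$$

Define
$$N(y)^2=\|\nabla_0y\|_-^2+l^{-2}\|y\|_-^2 .$$
Each uncut edge belongs to a single box, so $N(y)^2=\sum_iN(y_i)^2$. Cut edges affect $Ey$ only on $\Gamma$. Moreover $\|\cdot\|_+\le\sqrt\omega\|\cdot\|\le\omega\|\cdot\|_-$ and $\omega/l=1/\nu$. Consequently
$$\|Ey\|_+\le C\big(l^{-1}\|\nabla_1y\|+\nu^{-1}N(y)\big). \tag{A.6}$$

The next lemma bounds the cost of splitting a function along the cuts.

**Lemma A.3.** *Every node array $z$ satisfies*
$$\sum_i\|A^Tz_i\|_W^2\le C\big(\omega\|Lz\|_{\Omega\setminus\Gamma}^2+N(z)^2\big).$$

**Proof of Lemma A.3.** Let $r=\nabla_0^T\nabla_0z$, and let $r_i$ be its restriction to $\Omega_i$. Then
$$A^Tz_i=r_i+\nabla_1^T\nabla_1z_i+Ez_i .$$
Outside $\Gamma$ we have $r=Lz$, while $\|r\|_\Gamma\le C\|\nabla_0z\|_-$. By (A.1), the terms $r_i$ satisfy the required bound.

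For the second term, (4) and (5) give
$$\|\nabla_1^T\nabla_1z_i\|_W^2=\|\operatorname{curl}\nabla_1z_i\|^2+l^{-2}\|\nabla_1z_i\|^2 .$$
The array $\operatorname{curl}\nabla_1z_i$ is supported on faces containing a cut edge, and all edges of such faces are near. It also equals $-\operatorname{curl}\nabla_0z_i$. Its norm is therefore at most $C\|\nabla_0z_i\|_-$.

Finally, $\sum_i\|\nabla_1z_i\|^2\le d\|z\|_\Gamma^2$. This completes the estimate of the second term. With (A.1) and (A.6), it also bounds the third. □

**Lemma A.4.** *Every node array $y$ satisfies*
$$N(y)\le C\nu\|Ly\|_W,\qquad \|Ly\|_W\le C\|A^Ty\|_W .$$

**Proof of Lemma A.4.** Set
$$g=\Pi Ly,\qquad q=QLy,\qquad u=\nabla y-q .$$
The array $q$ is supported on cut edges, so $u=\nabla_0y$ on all other edges. By (4),
$$\nabla^Tu=g,\qquad \operatorname{curl}u=-\operatorname{curl}q,\qquad y=L^{-1}g+L^{-1}\nabla^Tq . \tag{A.7}$$
Both $q$ and $\operatorname{curl}q$ are supported on near elements. Definition (5) thus reads
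$$\|Ly\|_W^2=\|g\|_+^2+\|\operatorname{curl}q\|_+^2+l^{-2}\|q\|_+^2 . \tag{A.8}$$
Lemma A.1, (A.2) and (A.3) now give
$$\|u\|_-\le C\nu\|Ly\|_W,\qquad \|y\|_-\le C\nu l\|g\|_++C\nu\|q\|_+\le C\nu l\|Ly\|_W .$$
This proves the first assertion.

We also obtain $\|\nabla_1y\|\le\|u\|_-+\|q\|\le Cl\|Ly\|_W$. By (A.6), it follows that
$$\|EL^{-1}f\|_+\le C\|f\|_W\qquad\text{for every }f. \tag{A.9}$$

Now put $f=A^Ty$ and $f'=EL^{-1}f$. By (A.5),
$$Ly=f-Ey=f-f'+EA^{-T}f' .$$
Lemma A.2 gives
$$\|EA^{-T}f'\|_+\le C\sqrt\omega\,l^{-1}|f'|\le C\sqrt{\omega\nu/l}\;\|f'\|_+=C\|f'\|_+ .$$
The second assertion follows from (A.1) and (A.9). □

**Proof of Theorem 3.1(i).** The matrix $G$ couples only nodes within distance 5. Color each box by its position modulo 6 in every direction. Distinct boxes of one color are then $G$-orthogonal, so
$$\|A^Ty\|_W^2\le6^d\sum_i\|A^Ty_i\|_W^2 . \tag{A.10}$$
Conversely, Lemmas A.3 and A.4 give
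$$\sum_i\|A^Ty_i\|_W^2\le C\nu^2\|Ly\|_W^2\le C\nu^2\|A^Ty\|_W^2 .$$
The claim follows from (3). □

**Proof of Theorem 3.1(ii).** Here $m<\omega\le2m$. The matrix $MG$ is the sum of the $G$-orthogonal projectors onto the range of $Z$ and onto the $p$ coordinate blocks. Its largest eigenvalue is at most $6^d+1$.

We use the standard stable decomposition lemma [14]. It states that the smallest eigenvalue is at least $1/\Lambda$ if every $y$ is a sum of vectors from these subspaces whose squared $G$-norms add up to at most $\Lambda\|y\|_G^2$.

Given $y$, we shall find a piecewise affine $y^0$ such that $z=y-y^0$ satisfies
$$Lz=Ly\ \text{ outside }\Gamma,\qquad N(z)\le C\|Ly\|_W . \tag{A.11}$$
Lemmas A.3 and A.4 then give $\sum_i\|z_i\|_G^2\le C\|y\|_G^2$. By (A.10), also $\|y^0\|_G\le\|y\|_G+\|z\|_G\le C\|y\|_G$. So (A.11) suffices.

We use $g,q,u$ from (A.7), and the trace inequality
$$\|v\|_-^2\le C\big(m^{-1}\|v\|^2+m\|\delta v\|^2\big), \tag{A.12}$$
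where $\delta v$ lists the differences of neighboring entries within each component. It follows by summing the bound $v(t)^2\le2m^{-1}\sum v^2+2m\sum(\delta v)^2$ over grid intervals of length $m$. It also holds for node arrays on a single cube.

*Step 1: smoothing.* Put $u'=(I+m^2\Delta)^{-1}u$ and $u''=u-u'=m^2\Delta u'$. Then
$$K:=u^T\Delta u'=u'^T\Delta u'+m^{-2}\|u''\|^2 .$$
Let $v$ be $\nabla^Tu'$ or $\operatorname{curl}u'$. We have $\|v\|^2\le K$. In the product bases of Lemma A.1, second differences are dominated by $\Delta$, so
$$\|\delta v\|^2\le C\|\Delta u'\|^2\le Cm^{-2}K .$$
By (A.12), $\|v\|_-^2\le CK/m$. Hence (A.7) and (A.8) give
$$K=g^T\nabla^Tu'-(\operatorname{curl}q)^T\operatorname{curl}u'\le C\|Ly\|_W\sqrt{K/m},$$
that is,
$$mK\le C\|Ly\|_W^2 . \tag{A.13}$$

*Step 2: local constants.* Let $U_i\subset\mathbb Z^d$ consist of the points within distance $m+1$ of $\Omega_i$ in the maximum norm. These cubes have side at most $4m$ and bounded overlap. Restriction to $U_i$ refers to the index of an edge or face.

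Define a constant edge array $\bar u^i$ as follows. If $U_i$ contains a point with $x_j\in\{0,l+1\}$ for some $j\ne k$, set $\bar u^i_k=0$. Otherwise let $\bar u^i_k$ be the mean of $u'_k$ on $U_i$.

The form $u'^T\Delta u'$ is the sum of the squared differences of the components $u_k'$, including the differences with zero across the boundary in the directions $j\ne k$. The Friedrichs inequality in the first case, and the Poincaré inequality in the second, therefore give
$$\sum_im^{-1}\|u-\bar u^i\|_{U_i}^2\le C\big(m^{-1}\|u''\|^2+m\,u'^T\Delta u'\big)=CmK . \tag{A.14}$$

*Step 3: localization.* Let $\chi_i:\mathbb Z^d\to[0,1]$ have Lipschitz constant $1/m$, equal 1 within distance 1 of $\Omega_i$, and vanish at distance $m+1$ or more. Put $v^i=\chi_i(u-\bar u^i)$, multiplying by $\chi_i$ at the index.

We have $\nabla^T\bar u^i=0$. By the choice in Step 2, $\operatorname{curl}\bar u^i=0$ wherever $\chi_i\ne0$. The product rule thus gives
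$$\nabla^Tv^i=\chi_ig+R_1,\qquad \operatorname{curl}v^i=-\chi_i\operatorname{curl}q+R_2,$$
where $R_1,R_2$ are supported in $U_i$ and have norms at most $Cm^{-1}\|u-\bar u^i\|_{U_i}$.

In each component, $U_i$ is covered by $4m$ slices and its near elements by a bounded number of slices. Lemma A.1 therefore yields
$$\|v^i\|_-^2\le C\|v^i\|_*^2\le C\big(\|g\|_{+,U_i}^2+\|\operatorname{curl}q\|_{U_i}^2+m^{-1}\|u-\bar u^i\|_{U_i}^2\big).$$
Summing, and using (A.8), (A.13) and (A.14), we obtain
$$\sum_i\|v^i\|_-^2\le C\|Ly\|_W^2 . \tag{A.15}$$

*Step 4: the affine functions.* On $\Omega_i$, let $y^0$ be affine with gradient $\bar u^i$. For an interior cube, choose the additive constant so that $z$ has mean zero on it.

If the cube touches the boundary in direction $k$, then $\bar u^i_j=0$ for all $j\ne k$. The cube cannot touch two opposite sides. If it touches sides in two different directions, then $\bar u^i=0$. In every case the affine function can be chosen to vanish on the adjacent boundary planes $x_k\in\{0,l+1\}$.

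With these choices, $\nabla y^0=\bar u^i$ on all uncut edges of $\Omega_i$, including boundary edges. Hence $Ly^0=0$ outside $\Gamma$, and $\nabla_0z=v^i$ on these edges. By (A.15), $\|\nabla_0z\|_-\le C\|Ly\|_W$.

The Poincaré or Friedrichs inequality on each cube, followed by (A.12), gives
$$\|z\|_-^2\le Cm\|\nabla_0z\|^2\le Cm^2\|\nabla_0z\|_-^2 .$$
Since $m\le l$, this proves (A.11). □

**Proof of Proposition 3.2.** Let
$$s(x)=\sinh\big(\gamma(l+1-x_1)\big)\prod_{j\ge2}\sin\frac{\pi x_j}{l+1},\qquad 2\cosh\gamma=2+(d-1)\sigma_1^2,\quad\gamma>0 .$$
Then $b=Ls$ is supported on $x_1=1$. Since $\gamma(l+1)\le\pi\sqrt{d-1}$, the restriction of $s$ to $x_1>l/2$ has norm at least $c(d)\|s\|$.

The iterate $s_k$ lies in the span of $(H_WA)^jH_Wb$, $j<k$. Multiplication by $A$, $D^{-1}$, $A^T$ and $W$ extends a support in the first direction by at most $1$, $m-1$, $1$ and $2m$ respectively. Thus $s_k$ vanishes for $x_1>4mk$. For $k\le(\nu+1)/8$, it vanishes for $x_1>l/2$. □

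## B Proofs of Theorems 5.1 and 5.2

**Proof of Theorem 5.1.** The matrix $J=I-A_D^{-1}A$ is nonnegative and has zero diagonal blocks. Its spectral radius $\rho$ is an eigenvalue and is less than 1 [3].

For block diagonal $W$, put $K=W^{-1/2}JW^{1/2}$ and $S=A_DW^{1/2}$. Let $K_D$ be the block diagonal part of $KK^T$. Then
$$G=S(I-K)(I-K)^TS^T,\qquad D=S(I+K_D)S^T,\qquad 0\preceq K_D\preceq\|K\|^2I .$$
Since $1-\rho$ is an eigenvalue of $I-K$,
$$\lambda_{\min}(H_WA)\le\sigma_{\min}(I-K)^2\le(1-\rho)^2 .$$
This gives the lower bound.

For the upper bound we use the classical diagonal scaling of a nonnegative matrix [12]. Fix $r\in(\rho,1)$ and set
$$v=(rI-J)^{-1}\mathbf 1,\qquad w=(rI-J^T)^{-1}\mathbf 1,\qquad W=\operatorname{diag}(v_j/w_j).$$
The positive vector $z_j=\sqrt{v_jw_j}$ satisfies $Kz\le rz$ and $K^Tz\le rz$. Schur's test gives $\|K\|\le r$. The spectrum of $H_WA$ thus lies in
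$$\left[\frac{(1-r)^2}{1+r^2},\ (1+r)^2\right].$$
Let $r$ decrease to $\rho$. □

**Proof of Theorem 5.2.** (i) Obtain $\Omega'$ by removing $\lfloor l/(8d)\rfloor$ layers from every side of $\Omega$. Then $|\Omega'|\ge3n/4$. The eigenvector $\phi(x)=\prod_k\sin(\pi x_k/(l+1))$ of $L$ satisfies $\phi\ge c$ on $\Omega'$, and its eigenvalue is at most $Cl^{-2}$.

By the edge-isoperimetric inequality of Bollobás and Leader [4], a set $X$ containing at most half of a cubic grid has at least $|X|^{1-1/d}$ boundary edges in that grid. Each set $X_i=\Omega_i\cap\Omega'$ contains at most two thirds of $\Omega'$. Applying the inequality to $X_i$ or to its complement gives at least
$$\tfrac12|X_i|^{1-1/d}\ge\tfrac12|X_i|\,\theta^{1/d}/l$$
boundary edges. Hence $\Omega'$ contains at least $c\,\theta^{1/d}n/l$ cut edges.

At a node outside $\Omega_i$, the value of $L\phi_i$ is minus the sum of the neighboring values of $\phi$ in $\Omega_i$. These values are positive, so
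$$\sum_i\|L\phi_i\|^2\ge c\,\theta^{1/d}n/l,\qquad \|L\phi\|^2\le Cn/l^4 .$$
With (3), this proves the first bound.

Let $L_D$ be the block diagonal part of $L$. The form $\phi^T(L_D-L)\phi$ is twice the sum of $\phi(x)\phi(x')$ over the cut edges $xx'$. Therefore
$$1-\rho=\min_y\frac{y^TLy}{y^TL_Dy}\le\frac{Cn/l^2}{c\,\theta^{1/d}n/l}.$$
Theorem 5.1 gives the second bound.

(ii) Let $W$ be $I$ or $W_0$. The bound (A.10) remains valid. The vector $A^Ty_i$ differs from the restriction of $A^Ty$ to $\Omega_i$ only through the cut edges, and the entries of $A$ are bounded by $C$. Hence, by Lemma A.2,
$$\sum_i\|A^Ty_i\|_W^2\le2\|A^Ty\|_W^2+C\|y\|_\Gamma^2\le2\|A^Ty\|_W^2+C\nu l\,|A^Ty|^2 .$$
By (A.3), $|f|^2\le l^2\|f\|^2$ and $|f|^2\le C\nu l\|f\|_{W_0}^2$. These give the two claimed bounds. □
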